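# A Short Proof of the Optimal Error Bound for Approximate Lifted Model Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference gains its speed from factors that share a potential table. The ε-Advanced Colour Passing (ε-ACP) algorithm of Luttermann et al. (2025) creates such factors by averaging tables that nearly agree, and the resulting error obeys an optimal bound. The published proof of the bound, however, solves two extremal problems over sorted potentials and treats one group and several groups separately. We derive the same bound from a single identity, which says that each of the $m$ factors keeps at least a share $1/m$ of its own table. Optimality follows by evaluating one model at two assignments. That model also shows that a single query can suffer the full error.

## 1 Introduction

Lifted inference algorithms carry out a computation once for a whole group of identical factors. Tables estimated from data are rarely identical, so it is natural to replace similar tables by their mean before lifting. The replacement changes the encoded distribution, and one needs to know by how much.

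Poole (2003) introduces parametric factor graphs and lifted variable elimination. Such models can be built from propositional ones by colour passing (Kersting et al., 2009; Luttermann et al., 2024). Luttermann et al. (2025) add a tolerance $\varepsilon$, bound the error in the distance of Chan and Darwiche (2005), and show that the bound is optimal (their Theorems 7 and 9). Their proof sorts each row of potentials and locates the mean in the sorted list. For each of two extremes, it then solves an implicit equation for the mean and optimises over its position. A further argument passes from one group to several. Speller et al. (2025) give a hierarchical variant of the algorithm. The closest argument to ours is Lemma 4 of Luttermann et al. (2026), on averaging entries within one factor. It obtains constants of the same form more directly, by evaluating a worst configuration for each extreme and using that both values are monotone in the number of averaged entries. Adapting that lemma would already shorten the original proof.

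In this paper, we prove the bound without sorting, worst configurations, monotonicity in the group size, or case distinctions. One identity gives both sides of the estimate for groups of every size. We keep the original plan of bounding each factor and multiplying. The identity combines two known ideas: splitting a fixed share off a probability vector, as in minorisation arguments for Markov chains (Meyn and Tweedie, 1993, Ch. 5), and the fact that weighted means preserve ε-equivalence (cf. Luttermann et al., 2026, Thm. 2). For optimality, we keep the original pattern of one deviating factor per row, but give the factors a common argument so that one calculation covers both extremes. No earlier result is used without proof.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 proves the bound and its optimality in full. The appendix proves two additional facts on which the main results do not depend.

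## 2 Background

**Definition 1 (Factor Graph).** A *factor graph* (FG) $M$ consists of random variables (randvars) with finite ranges and factors $\phi_1,\dots,\phi_m$, where $m\ge1$. Each factor is adjacent to the randvars in its argument list and maps every assignment of them (a *row*) to a positive real number (a *potential*). For an assignment $\boldsymbol r$ of all randvars, let $\boldsymbol r_i$ be its restriction to the arguments of $\phi_i$. The distribution of $M$ is

$$
P_M(\boldsymbol r)=\frac{\psi(\boldsymbol r)}{Z},\qquad 
\psi(\boldsymbol r)=\prod_{i=1}^m\phi_i(\boldsymbol r_i),\qquad 
Z=\sum_{\boldsymbol r}\psi(\boldsymbol r).
$$

**Definition 2 (Query).** A *query* asks for $p=P_M(x\mid\boldsymbol e)$, where $x$ assigns a value to one randvar and the evidence $\boldsymbol e$ assigns values to some others. For $0<p<1$, its *odds* are $O_M(x\mid\boldsymbol e)=p/(1-p)$.

Sums of factors and inequalities between factors refer to their tables, row by row. As in Luttermann et al. (2025), argument lists are taken to be ordered so that corresponding rows are aligned.

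## 3 Averaging ε-Equivalent Factors

Throughout, let $\varepsilon>0$ and $q=1+\varepsilon$. The definition and the algorithm in this section are those of Luttermann et al. (2025).

**Definition 3 (ε-Equivalent Factors).** Factors $\phi_i$ and $\phi_j$ with the same rows are *ε-equivalent* if $(1-\varepsilon)\phi_i\le\phi_j\le(1+\varepsilon)\phi_i$ and the same holds with $i$ and $j$ exchanged.

The two upper bounds together say that

$$
q^{-1}\phi_i\le\phi_j\le q\,\phi_i. \tag{1}
$$

Since $q^{-1}\ge1-\varepsilon$, they imply the two lower bounds. Thus (1) is just a restatement of the definition (cf. their Lemma 6).

The ε-ACP algorithm receives an FG $M$ and a possibly empty set of observations. It has three phases.

1. **Grouping.** Each factor in turn joins a group all of whose members are ε-equivalent to it. If several groups qualify, the sum of squared deviations decides. If none does, the factor starts a new group.
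2. **Colour passing.** Factors are coloured by group, and randvars by range and observed value. Every node is then recoloured according to its own colour, its neighbours' colours, and the argument positions involved, until the colour classes are stable. Positions are ignored among arguments in which a factor is symmetric. A node's own colour is always taken into account, so groups can split but never merge.
3. **Averaging.** If $G$ is the index set of the final group containing $\phi_i$, then $\phi_i$ is replaced by $\phi_i'=\frac1{|G|}\sum_{j\in G}\phi_j$.

The output $M'$ is a lifted encoding of the updated FG, so $P_{M'}$ is proportional to $\psi'(\boldsymbol r)=\prod_i\phi_i'(\boldsymbol r_i)$. By construction, (1) holds for any two members of a final group.

## 4 Bounding the Approximation Error

The distance of Chan and Darwiche (2005) is

$$
D(P_M,P_{M'})
=\ln\frac{\max_{\boldsymbol r}P_{M'}(\boldsymbol r)/P_M(\boldsymbol r)}{\min_{\boldsymbol r}P_{M'}(\boldsymbol r)/P_M(\boldsymbol r)}
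=\ln\frac{\max_{\boldsymbol r}\psi'(\boldsymbol r)/\psi(\boldsymbol r)}{\min_{\boldsymbol r}\psi'(\boldsymbol r)/\psi(\boldsymbol r)}, \tag{2}
$$

where the normalisation constants cancel. We abbreviate

$$
a=\frac1m+\Big(1-\frac1m\Big)q^{-1}=\frac{1+\frac1m\varepsilon}{1+\varepsilon},
\qquad
b=\frac1m+\Big(1-\frac1m\Big)q=1+\frac{m-1}{m}\varepsilon .
$$

**Theorem 1** (Luttermann et al., 2025, Thm. 7). *If ε-ACP turns an FG $M$ with $m$ factors into $M'$, then*

$$
D(P_M,P_{M'})\le
\ln\left(\frac{\big(1+\frac{m-1}{m}\varepsilon\big)(1+\varepsilon)}{1+\frac1m\varepsilon}\right)^{m}
<\ln\,(1+\varepsilon)^{2m}
<\ln\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{m}.
$$

*Only the last expression presupposes $\varepsilon<1$.*

*Proof.* Fix $i$, let $G$ be the index set of its final group, and let $k=|G|\le m$. Split $\frac1m\phi_i$ off the mean:

$$
\phi_i'=\frac1m\,\phi_i+\left[\Big(\frac1k-\frac1m\Big)\phi_i+\frac1k\sum_{j\in G\setminus\{i\}}\phi_j\right]. \tag{3}
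$$

The coefficients in the bracket are non-negative and sum to $1-\frac1m$. By (1), every table in the bracket lies between $q^{-1}\phi_i$ and $q\,\phi_i$. Hence $a\,\phi_i\le\phi_i'\le b\,\phi_i$. Evaluating at $\boldsymbol r_i$ and multiplying over $i$ gives

$$
a^m\,\psi(\boldsymbol r)\le\psi'(\boldsymbol r)\le b^m\,\psi(\boldsymbol r)\qquad\text{for all }\boldsymbol r. \tag{4}
$$

By (2), $D(P_M,P_{M'})\le m\ln(b/a)$, which is the first inequality. The other two follow from $q^{-1}<a\le b<q$ and $(1+\varepsilon)(1-\varepsilon)<1$. ∎

The guarantee for queries can be read off (4) as well.

**Corollary 2** (Luttermann et al., 2025, Cor. 8). *Every query with $0<P_M(x\mid\boldsymbol e)<1$ satisfies*

$$
\Big(\frac ab\Big)^m\le\frac{O_{M'}(x\mid\boldsymbol e)}{O_M(x\mid\boldsymbol e)}\le\Big(\frac ba\Big)^m .
$$

*Proof.* Among the assignments that agree with $\boldsymbol e$, sum (4) over those that agree with $x$ and, separately, over the rest. Divide the first sum by the second. ∎

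To show that Theorem 1 cannot be improved, it suffices to attain both ends of (4) in one model.

**Theorem 3** (Luttermann et al., 2025, Thm. 9). *For all $m\ge1$ and $\varepsilon>0$, some FG with $m$ factors attains equality in the first inequality of Theorem 1.*

*Proof.* Take randvars $R_1,\dots,R_m$ with range $\{1,\dots,m\}$, a randvar $S$ with range $\{-1,1\}$, and factors $\phi_i(R_i,S)$ given by

$$
\phi_i(r,s)=\begin{cases}q^{-s}&\text{if } r=i,\\ 1&\text{otherwise.}\end{cases}
$$

Run ε-ACP without observations. In each row, one factor has potential $q^{\pm1}$ and all others have potential $1$. So (1) holds for all pairs, and Phase 1 forms one group. Phase 2 keeps this group, because in every round all $\phi_i$ see the same colours in the same positions, and so do all $R_i$. Therefore,

$$
\frac{\phi_i'(i,s)}{\phi_i(i,s)}=\frac{q^{-s}+m-1}{m\,q^{-s}}=\frac1m+\Big(1-\frac1m\Big)q^{s}.
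$$

Set $R_i=i$ for all $i$. Then $\psi'/\psi$ equals $b^m$ for $S=1$ and $a^m$ for $S=-1$, which are the two ends of (4). ∎

The randvars in the original construction are independent, so the odds of a query there change by a factor of at most $b/a$. In the model above, the two extreme assignments differ only in $S$, and a query for $S$ detects the entire error.

**Corollary 4.** *Let $m\ge1$, $\varepsilon>0$, and $0<p<1$. Each of the two bounds in Corollary 2 is attained by some FG with $m$ factors and a query with $P_M(x\mid\boldsymbol e)=p$.*

**Example 1.** For $m=3$ and $\varepsilon=0.1$, we have $a=31/33$, $b=16/15$, and $(b/a)^3\approx1.464$. The largest value to which ε-ACP can move a query result of $0.5$ is therefore about $0.594$.

Luttermann et al. (2025) also note that the worst case cannot occur with several groups or with fewer rows than factors. Both observations follow from the equality case of (3), the second in a stronger form.

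**Corollary 5.** *If $m\ge2$ and $D(P_M,P_{M'})=m\ln(b/a)$, then all factors form one group. Their tables have at least two rows if $m=2$ and at least $2m$ rows if $m\ge3$.*

For $m\ge3$, the tables in Theorem 3 are thus as small as possible. Corollaries 4 and 5 are proved in Appendix A.

## 5 Conclusion

The optimal error bound for ε-ACP has a simple explanation. After averaging, a share $1/m$ of each table is unchanged, and the remaining share is rescaled by a number between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$ in each row. Multiplying over the factors gives the bound. A model in which all factors share one binary randvar attains it, both for the distance and for a query.

## A Remaining Proofs

*Proof of Corollary 4.* In every factor of the model from Theorem 3, multiply the rows with $s=1$ by the same constant $c>0$. Quotients within a row do not change, so neither do the grouping and $\psi'/\psi$. Run ε-ACP without observations, and afterwards query $S$ under the evidence $\boldsymbol e=(R_1=1,\dots,R_m=m)$. Then

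$$
O_M(S=1\mid\boldsymbol e)=\Big(\frac{c}{q^2}\Big)^m,
\qquad
\frac{O_{M'}(S=1\mid\boldsymbol e)}{O_M(S=1\mid\boldsymbol e)}=\Big(\frac ba\Big)^m .
$$

For $S=-1$, both quantities are inverted. In either case, $c$ can be chosen to make the initial odds equal to $p/(1-p)$. ∎

*Proof of Corollary 5.* Equality requires both ends of (4) to be attained. Hence, for every $i$ there are rows $u_i$ and $v_i$ with $\phi_i'(u_i)=b\,\phi_i(u_i)$ and $\phi_i'(v_i)=a\,\phi_i(v_i)$.

In row $u_i$, every table with a positive coefficient in the bracket of (3) must take the value $q\,\phi_i(u_i)$. The table $\phi_i$ does not, so its coefficient vanishes and $k=m$. Thus there is one group, and $\phi_j(u_i)=q\,\phi_i(u_i)$ for all $j\ne i$. Likewise, $\phi_j(v_i)=q^{-1}\phi_i(v_i)$ for all $j\ne i$.

The rows $u_1,\dots,u_m$ are distinct, because $\phi_i$ is the unique smallest factor in row $u_i$. This settles $m=2$. The rows $v_1,\dots,v_m$ are distinct, because $\phi_i$ is the unique largest factor in row $v_i$. If $m\ge3$, the largest value in row $u_i$ is shared by $m-1\ge2$ factors, so $u_i$ differs from every $v_j$. This gives $2m$ distinct rows. ∎
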